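\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\mbA}{\mathbb{A}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\rr}{\mathfrak{r}}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\uL}{\underline{\mathcal{L}}}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\title{Deep Fictitious Play for Nonconvex Stochastic Differential Games on Networks}
\author{Claude}
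\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep fictitious play searches for an open-loop Nash equilibrium by letting each of $N$ players train her control, by gradient descent, against frozen opponents. Without convexity, training can stop at a local equilibrium that is not a Nash equilibrium. We bound the number of players who can be trapped in this way. Our players control the drifts of independent Brownian motions, pay uniformly convex control costs, and interact through smooth bounded functions of weighted kernel averages. No symmetry, convexity in the states, monotonicity or short horizon is assumed. For every strategy profile, the total gain from unilateral deviations is at most $C(\text{total squared gradient}+\rr)$, where gradients are taken in the space of controls and $C$ does not depend on $N$. The number $\rr$ depends only on the weights. It is bounded for weights of mean field size and is at most $N/D$ on a $D$-regular graph, and this order is sharp. For bounded controls the estimate also covers closed-loop deviations. Under a Lasry--Lions monotonicity condition, and with bounded column sums of the weights, we deduce that fictitious play with slowly averaged beliefs converges at a rate independent of $N$, up to a mean square error $O(\rr/N)$ per player, even if each stage is a single gradient step. If the weights are also sufficiently spread out, the profile it approaches is the unique exact open-loop Nash equilibrium. The main tool is an entropy bound on the influence that the players' own noises have on their own value functions.
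\end{abstract}

\section{Introduction}\label{sec:intro}

Nash equilibria of asymmetric stochastic differential games with a few dozen players are hard to compute. Grids are too large, and a mean field limit may be inaccurate or unavailable. Hu \cite{Hu} proposed \emph{deep fictitious play} for this regime. Each player's control is a neural network fed with the noise. At every stage the players train their networks in parallel, for a small number of epochs, against earlier controls of their opponents.

The convergence theorem in \cite{Hu} concerns exact best responses in a symmetric linear-quadratic game, under a smallness condition. For general games, the conclusion of that paper points to a basic obstacle. The iteration may settle at an equilibrium that is only local, and without a benchmark solution the user cannot tell. We study how wrong such a local equilibrium can be, and when local training leads to a true one.

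Player $i\in\mc I=\{1,\dots,N\}$ has the state
\begin{equation}\label{eq:state}
\ud X^i_t=\alpha^i_t\ud t+\ud W^i_t,\qquad X^i_0=x^i_0\in\RR^d,
\end{equation}
where $W^1,\dots,W^N$ are independent Brownian motions. Her control is adapted to all of them, and her cost is
\begin{equation}\label{eq:cost}
J^i(\alpha^i;\ba^{-i})=\EE\Big[\int_0^T\big(\ell^i(X^i_t,\alpha^i_t)+f^i(\bm X_t)\big)\ud t+g^i(\bm X_T)\Big].
\end{equation}
The players interact through a matrix of weights $w$:
\begin{equation}\label{eq:inter}
f^i(\bm x)=F^i(x^i,z^i(\bm x)),\quad g^i(\bm x)=G^i(x^i,z^i(\bm x)),\quad z^i(\bm x)=\sum_{j\ne i}w_{ij}K^{ij}(x^i,x^j)\in\RR^m .
\end{equation}
All these functions may differ between players, and none need be convex in the states.

In a single-agent Markov problem, nondegenerate noise makes the value function smooth, and this rules out spurious stationary controls. The argument fails in a game. The opponents observe $W^i$ and may move with it, which cancels its smoothing effect on the problem of player $i$. Already with two players, the only stationary profile can be far from a Nash equilibrium (Example~1). Our starting point is that the opponents cannot do this to many players at once, because the averages $z^1,\dots,z^N$ together carry little information. The relevant quantity is
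\begin{equation}\label{eq:r}
\rr=\inf\Big\{\sum_j b_j:\ b_j>0,\ \ \max_i\sum_j \frac{w_{ij}^2}{b_j}\le1\Big\}.
\end{equation}
When $\sum_j|w_{ij}|\le1$ for all $i$, one has $\rr\le\sum_j\max_i|w_{ij}|$. Thus $\rr\le c$ if $|w_{ij}|\le c/N$, and $\rr\le c+k$ if $k$ major players are exempt from this bound. On a $D$-regular graph with weights $1/D$, one has $\rr\le N/D$.

\medskip
\noindent{\bf Main contribution.} Under the regularity and boundedness conditions of Assumption~\ref{ass:main}, we prove the following for every horizon, with constants independent of $N$.
\begin{enumerate}[(a)]
\item For \emph{every} profile, the average gain from a unilateral deviation is at most a constant times the average squared gradient, plus $O(\rr/N)$. For bounded profiles this holds for closed-loop deviations too (Theorem~\ref{thm:main}). No monotonicity is needed. The order $\rr/N$ cannot be improved, and the average cannot be replaced by a maximum (Example~2).
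\item In monotone games whose weights have bounded column sums, fictitious play with averaged beliefs converges up to an error $O(\rr/N)$, even with one gradient step per stage. The rate is $1/n$ for uniform averaging, and geometric for a small constant weight on the latest stage (Theorem~\ref{thm:cvg}).
\item If in addition $\max_i\sum_jw_{ij}^2$ is below a threshold independent of $N$, the game has exactly one open-loop Nash equilibrium, and it is the profile approached in (b) (Theorem~\ref{thm:exact}).
\end{enumerate}
Gradients are taken in the space of controls. We make no claim that training the parameters of a given network makes them small, but they can be estimated by simulation afterwards. The model has no common noise and no controlled volatility. Its interaction costs are bounded, so it does not contain the linear-quadratic game of \cite{Hu}.

\medskip
\noindent{\bf Related literature.} For Markovian equilibria, convergence of fictitious play was proved by Han, Hu and Long \cite{HHL} for short horizons, and by Andersson, Andersson and Ljung \cite{AAL} in a fully coupled FBSDE formulation. There each stage solves a dynamic programming equation, exactly or approximately. For mean field games we refer to Cardaliaguet and Hadikhanloo \cite{CH} in the potential case and to Perrin et al.\ \cite{Perrin} in the monotone case. In that limit a player's noise is independent of her environment by construction, so the difficulty above is absent. Meynard \cite{Meynard} studies fictitious play and gradient descent on open-loop controls in potential mean field games, and his analysis of fictitious play assumes convexity in the state. Such convexity is also the usual way to pass from the maximum principle to an open-loop Nash equilibrium \cite{CD}. Result (a) is an inequality of Polyak--{\L}ojasiewicz type. Chao and Etesami \cite{CE} take an inequality of this type as a hypothesis. For Markov policies in finite stochastic games, stationary points are known to be Nash equilibria \cite{Giannou}.

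The principle that few players can be pivotal goes back to \cite{FLP,AS}. Lacker \cite{Lacker} used it to identify the limits of closed-loop equilibria of symmetric games, without a rate. The closest quantitative work is by Cirant, Jackson and Redaelli \cite{CJR}. Under semimonotonicity and weak interaction conditions they obtain dimension-free bounds for the Pontryagin and Nash systems, and compare exact open-loop and closed-loop equilibria. On regular graphs their comparison needs the degree to grow faster than $\sqrt N$. Result (a) concerns arbitrary profiles, for which no such regularity is available. The sources of our technical tools are given where they are used.

\medskip
\noindent{\bf Organization of the paper.} Section~\ref{sec:DFP} describes the game and the learning process. Section~\ref{sec:main} states and proves the three theorems. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:end} discusses consequences and limitations.

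\section{Deep fictitious play}\label{sec:DFP}

We use the following notation.
\begin{itemize}
\item $(\Omega,(\mc F_t),\PP)$ is the canonical space of $\bm W=(W^1,\dots,W^N)$. The conditional expectation $\EE_t$ is computed by integrating out the increments after time $t$. It therefore preserves joint measurability, and bounds on derivatives, in any parameters.
\item $\mbA$ is the Hilbert space of progressively measurable $\RR^d$-valued processes, with $\|\alpha\|^2=\EE\int_0^T|\alpha_t|^2\ud t$. A profile is an element $\ba\in\mbA^N$, and $\|\ba\|^2=\sum_i\|\alpha^i\|^2$.
\item $\|\cdot\|_{C^k}$ is the supremum over $\RR^d$ of all derivatives of order at most $k$, and $P_t=e^{t\Delta/2}$.
\end{itemize}

\subsection{The game}

\begin{ass}\label{ass:main}
All data are smooth, and the following bounds are uniform in $i$ and $j$.
\begin{enumerate}
\item[(A1)] $\Lambda^{-1}I\le D^2_{aa}\ell^i\le\Lambda I$. The functions $\ell^i(\cdot,0)$, $D_a\ell^i(\cdot,0)$ and $D_x\ell^i$ are bounded, and so is each derivative of $\ell^i$ of order at least two.
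\item[(A2)] $F^i$, $G^i$, $K^{ij}$ and each of their derivatives are bounded. Also $w_{ii}=0$ and $\sum_j|w_{ij}|\le1$.
\item[(A3)] There are a separable Hilbert space $\mc H$ and Borel maps $\varphi^j:\RR^d\to\mc H$ with $|\varphi^j|\le1$ such that, for each multi-index $k$ and each $x$, every component of $y\mapsto D^k_xK^{ij}(x,y)$ has the form $\langle v,\varphi^j(y)\rangle$ with $|v|\le\Lambda_k$.
\end{enumerate}
\end{ass}

Condition (A3) holds for kernels that are periodic in $y$ with a fixed period. It also holds for kernels $K^{ij}(x-y)$ that are bounded in the Schwartz space. In both cases, take for $\mc H$ a Sobolev space of order greater than $d/2$, and for $\varphi^j(y)$ a multiple of the evaluation at $y$.

Assumption~\ref{ass:main} is in force throughout. Constants $C,c>0$ may change from line to line. Unless stated otherwise they depend only on $T,d,m$ and the bounds above, and \emph{never on $N$, $w$, the initial states or the controls}.

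Let $H^i(x,p)=\min_a\{\ell^i(x,a)+a\cdot p\}$, with minimizer $\hat a^i(x,p)$. The minimizer is smooth and Lipschitz, and $|\hat a^i|\le C(1+|p|)$. Moreover $D_a\ell^i(x,\hat a^i)=-p$, $D_pH^i=\hat a^i$ and $D_xH^i=D_x\ell^i(x,\hat a^i)$. The gap $\Gamma^i(x,a,p)=\ell^i(x,a)+a\cdot p-H^i(x,p)$ satisfies
\begin{equation}\label{eq:gap}
\tfrac1{2\Lambda}|a-\hat a^i(x,p)|^2\le\Gamma^i(x,a,p)\le\tfrac\Lambda2|a-\hat a^i(x,p)|^2 .
\end{equation}

A \emph{belief} is a finite list of profiles $\ba^k$ with probabilities $c_k$, common to all players. It gives player $i$ the cost
\[
L^i(\beta)=\sum_kc_kJ^i(\beta;\ba^{-i,k})=\EE\Big[\int_0^T\big(\ell^i(\xi_t,\beta_t)+\bar f^i_t(\xi_t)\big)\ud t+\bar g^i(\xi_T)\Big],\qquad \xi_t=x^i_0+\int_0^t\beta_s\ud s+W^i_t,
\]
where $\bar f^i_t(x)=\sum_kc_kf^i(x,\bm X^{-i,k}_t)$ and $\bar g^i(x)=\sum_kc_kg^i(x,\bm X^{-i,k}_T)$. The gradient of $L^i$ in $\mbA$ is
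\begin{equation}\label{eq:grad}
\nabla L^i(\beta)_t=D_a\ell^i(\xi_t,\beta_t)+Y_t,\qquad Y_t=\EE_t\Big[D\bar g^i(\xi_T)+\int_t^T\big(D_x\ell^i(\xi_s,\beta_s)+D\bar f^i_s(\xi_s)\big)\ud s\Big].
\end{equation}
Since second derivatives are bounded, $\nabla L^i$ has a Lipschitz constant $L_0\le C$. A gradient step of size $1/L_0$ lowers $L^i$ by at least $\|\nabla L^i\|^2/(2L_0)$. Hence
\begin{equation}\label{eq:descent}
\|\nabla L^i(\beta)\|^2\le2L_0\big(L^i(\beta)-\inf L^i\big).
\end{equation}

\subsection{Three tests of equilibrium}

For a profile $\ba$, define the squared gradient and the open-loop gain of player $i$ by
\[
\mc G^i(\ba)=\|\nabla_{\alpha^i}J^i(\alpha^i;\ba^{-i})\|^2,\qquad \mc E^i(\ba)=J^i(\alpha^i;\ba^{-i})-\inf_{\beta\in\mbA}J^i(\beta;\ba^{-i}).
\]
The profile is a \emph{local equilibrium} if all $\mc G^i$ vanish, and an \emph{open-loop Nash equilibrium} if all $\mc E^i$ vanish. By \eqref{eq:descent}, the second property implies the first.

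By \eqref{eq:grad}, local equilibria correspond to solutions of
\begin{equation}\label{eq:FBSDE}
\begin{aligned}
\ud X^i_t&=\hat a^i(X^i_t,Y^i_t)\ud t+\ud W^i_t, & X^i_0&=x^i_0,\\
\ud Y^i_t&=-\big[D_xH^i(X^i_t,Y^i_t)+D_{x^i}f^i(\bm X_t)\big]\ud t+Z^i_t\ud\bm W_t, & Y^i_T&=D_{x^i}g^i(\bm X_T).
\end{aligned}
\end{equation}
The coefficients are Lipschitz and grow at most linearly in $y$, uniformly in $x$. The terminal function is bounded, and the volatility is the identity. By Delarue's theorem \cite{Delarue}, such a system has a unique solution for every horizon and initial condition, and $\bm Y_t=u(t,\bm X_t)$ for a function $u$ that is Lipschitz in $\bm x$. So \emph{there is exactly one local equilibrium}, which we denote by $\ba^*$. By \eqref{eq:grad}, $|\alpha^{i,*}_t|\le C$.

If $\alpha^i$ is bounded, we also define the closed-loop gain
\[
\mc C^i(\ba)=J^i(\alpha^i;\ba^{-i})-\inf_{\beta\text{ bounded}}\EE^\beta\Big[\int_0^T\big(\ell^i(X^i_t,\beta_t)+f^i(\bm X_t)\big)\ud t+g^i(\bm X_T)\Big].
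\]
Here $\bm X$ is the state under $\ba$, and $\ud\PP^\beta/\ud\PP$ is the stochastic exponential of $\int(\beta-\alpha^i)\cdot\ud W^i$. Suppose that $\ba$ is a bounded nonanticipative function of the path of $\bm X$. Then $\bm X$ and $\bm W$ generate the same filtration. Under $\PP^\beta$, player $i$ uses the feedback $\beta$ while the others keep their feedback rules, so $\mc C^i$ is the usual closed-loop gain. This covers bounded Markov feedbacks \cite{Ver}. It also covers bounded controls that are constant between grid times, since the noise can then be recovered from the states step by step. A \emph{closed-loop equilibrium} is a bounded profile for which all $\mc C^i$ vanish.

\subsection{The learning process}

Write $\mc J(\bb;\ba)=\sum_iJ^i(\beta^i;\ba^{-i})$. Start from a profile $\ba^0$ with $\|\ba^0\|^2\le N$, and fix weights $\gamma_n\in[0,1]$. The believed costs, summed over the players, are
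\begin{equation}\label{eq:belief}
\mc L_0=\mc J(\cdot\,;\ba^0),\qquad \mc L_n=(1-\gamma_n)\mc L_{n-1}+\gamma_n\mc J(\cdot\,;\ba^n),\quad n\ge1 .
\end{equation}
Each $\mc L_n$ is a sum of $N$ decoupled costs, so the players can train in parallel. Fix $\mu>0$ and a tolerance $\eta\ge0$. We ask only that each stage achieve one of the following:
\begin{equation}\label{eq:train}
\mc L_n(\ba^{n+1})\le\mc L_n(\ba^n)-\mu\|\nabla\mc L_n(\ba^n)\|^2+N\eta\qquad\text{or}\qquad\|\nabla\mc L_n(\ba^{n+1})\|^2\le N\eta .
\end{equation}
One or more gradient steps of size $1/L_0$, started at $\ba^n$, satisfy the first condition with $\mu=1/(2L_0)$ and $\eta=0$. Any stationary point satisfies the second. Best responses need not exist.

\begin{rem}
The algorithm of \cite{Hu} has $\gamma_n=1$. The choice $\gamma_n=1/(n+1)$ is Brown's rule \cite{Brown}, applied to the empirical distribution of past profiles. It averages costs, whereas \cite[Section 5.2]{Hu} discusses averaging controls. To implement \eqref{eq:belief}, one pairs each training path with the opponents' controls from a randomly drawn earlier stage.
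\end{rem}

\section{Nonconvex games}\label{sec:main}

We state the three results first and prove them in the subsections that follow.

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass:main}, for every profile $\ba\in\mbA^N$ there are numbers $I^i\ge0$ with $\sum_iI^i\le C\rr$ such that
\[
\mc E^i(\ba)\le C\big(\mc G^i(\ba)+I^i\big),\qquad \mc G^i(\ba)\le C\,\mc E^i(\ba),\qquad i\in\mc I .
\]
If $\alpha^i$ is bounded, then also $\mc C^i(\ba)\le C(\mc G^i(\ba)+I^i)$ and $\mc G^i(\ba)\le C(\mc C^i(\ba)+I^i)$, with $C$ independent of the bound.
\end{thm}

In particular, at the local equilibrium at most $C\rr/\epsilon$ players can gain more than $\epsilon$ by deviating. For weights of mean field size, this number does not grow with $N$. The other two theorems use a finite-player form of the Lasry--Lions condition \cite{LL}.

\begin{ass}\label{ass:mono}
$\sum_i|w_{ij}|\le1$ for all $j$. Moreover, for some $\kappa\ge0$, for both $h=f$ and $h=g$, and for all $\bm x,\bm y$,
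\begin{equation}\label{eq:mono}
\sum_i\big[h^i(\bm x)-h^i(y^i,\bm x^{-i})-h^i(x^i,\bm y^{-i})+h^i(\bm y)\big]\ge-\kappa|\bm x-\bm y|^2 .
\end{equation}
\end{ass}

Terms that depend only on a player's own state cancel in \eqref{eq:mono}, so the condition imposes no convexity. Example~3 gives a class of such games.

\begin{thm}\label{thm:cvg}
There are $\kappa_*,\gamma_*>0$ and $C$, independent of $N$ and $w$, with the following property; $\gamma_*$ and $C$ may depend on $\mu$. Let Assumptions~\ref{ass:main} and~\ref{ass:mono} hold with $\kappa\le\kappa_*$. Let $(\ba^n)$ satisfy \eqref{eq:belief}--\eqref{eq:train}, with $\gamma_k\le\gamma_*$ for all $k>n_0$. Then, for $n\ge n_0$,
\begin{equation}\label{eq:rate}
\frac1N\|\ba^{n+1}-\ba^*\|^2+\frac1N\sum_i\mc E^i(\ba^{n+1})\le C\Big(\prod_{k=n_0+1}^n(1-\gamma_k)+\frac\rr N+\eta\Big).
\end{equation}
The bound remains true with $\ba^*$ replaced by any closed-loop equilibrium. If $\ba^{n+1}$ is bounded, it remains true with $\mc E^i$ replaced by $\mc C^i$.
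\end{thm}

The product is $O(1/n)$ for Brown's weights. It equals $(1-\gamma)^n$ for a constant weight $\gamma\le\gamma_*$ and $n_0=0$.

\begin{thm}\label{thm:exact}
There are $\kappa_*,\delta_*>0$, independent of $N$ and $w$, with the following property. If Assumptions~\ref{ass:main} and~\ref{ass:mono} hold with $\kappa\le\kappa_*$, and $\delta:=\max_i\sum_jw_{ij}^2\le\delta_*$, then $\ba^*$ is the unique open-loop Nash equilibrium.
\end{thm}

\subsection{The probabilistic approach}

We compare player $i$ with a \emph{shadow player}. The shadow faces the same random costs $\bar f^i,\bar g^i$, but her state is driven by a new Brownian motion that nobody else observes. Her value function solves the stochastic Hamilton--Jacobi--Bellman equation
\begin{equation}\label{eq:shadow}
\ud V^i_t(x)=-\Big[\tfrac12\Delta V^i_t+H^i(x,DV^i_t)+\bar f^i_t\Big]\ud t+\sum_{j}\psi^{i,j}_t(x)\cdot\ud W^j_t,\qquad V^i_T=\bar g^i .
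\end{equation}
Such equations were introduced by Peng \cite{Peng}, and this form is familiar from mean field games with common noise \cite{CDLL}. The equation of the real player would have the extra term $\dv\psi^{i,i}$ in the bracket. Without that term, the heat semigroup gives uniform regularity.

\begin{lem}\label{lem:shadow}
Let $\bar f^i$ be progressively measurable and $\bar g^i$ be $\mc F_T$-measurable, both bounded in every $C^k$ by deterministic constants. Then \eqref{eq:shadow} has a solution that is smooth in $x$, with $\|V^i_t\|_{C^k}\le C_k$ for every $k$. The It\^o--Wentzell formula applies to $V^i$ and $DV^i$.
\end{lem}

\begin{proof}
We drop the index $i$. Let $R=\sup|D\bar g|+T(\sup|D\bar f|+\sup|D_x\ell|)$. Set $\tilde H(x,p)=H(x,p)\vartheta(p)$, where $0\le\vartheta\le1$ is smooth, compactly supported, and equal to one near $\{|p|\le R\}$. Then $\tilde H$ and all its derivatives are bounded. Define $V^{(0)}=0$ and
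\begin{equation}\label{eq:picard}
V^{(n+1)}_t=\EE_t\Big[P_{T-t}\bar g+\int_t^TP_{s-t}\big(\bar f_s+\tilde H(\cdot,DV^{(n)}_s)\big)\ud s\Big].
\end{equation}
We use the estimates
\begin{equation}\label{eq:heat}
\|P_th\|_{C^{k+1}}\le Ct^{-1/2}\|h\|_{C^k},\qquad\int_t^T(s-t)^{-1/2}e^{\lambda(T-s)}\ud s\le\sqrt{\pi/\lambda}\;e^{\lambda(T-t)} .
\end{equation}
The iterates are bounded in $C^1$. If $V$ is bounded in $C^k$ with $k\ge1$, then $\|\tilde H(\cdot,DV)\|_{C^k}\le C(1+\|V\|_{C^{k+1}})$. Induction on $k$, using \eqref{eq:heat} with $\lambda$ large, therefore bounds the iterates in every $C^k$, uniformly in $(n,t,\omega)$. For large $\lambda$, the iteration is also a contraction for the norm $\sup_{t,\omega}e^{-\lambda(T-t)}\|V_t\|_{C^1}$. By interpolation it converges uniformly in every $C^k$ to a limit $V$.

At the limit, the bracket in \eqref{eq:picard} solves a backward heat equation for each $\omega$. Integrating that equation in time and conditioning gives
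\begin{equation}\label{eq:M}
V_t+\int_0^t\big(\tfrac12\Delta V_s+\tilde H(\cdot,DV_s)+\bar f_s\big)\ud s=\EE_t[M],\qquad M:=\bar g+\int_0^T\big(\tfrac12\Delta V_s+\tilde H(\cdot,DV_s)+\bar f_s\big)\ud s .
\end{equation}
The field $M$ is a bounded random element of the Sobolev space of any order with a fixed smooth, positive, integrable weight. Martingale representation in these Hilbert spaces, followed by Sobolev embedding, gives fields $\psi^j$ that are smooth in $x$, with square integrable $C^k$ norms on balls. The process $D^k\psi^j(x)$ is the integrand of $D^kM(x)$ against $W^j$. This is the regularity required by the It\^o--Wentzell formula \cite[Section 3.3]{Kunita}.

It remains to remove the cutoff. On an extension of $\Omega$, let $B$ be an independent Brownian motion. Solve $\ud\xi_s=D_p\tilde H(\xi_s,DV_s(\xi_s))\ud s+\ud B_s$ from $\xi_t=x$. By the It\^o--Wentzell formula, $DV_s(\xi_s)+\int_t^s(D_x\tilde H+D\bar f)$, with the integrand evaluated along $\xi$, is a bounded martingale. Since $|D_x\tilde H|\le\sup|D_x\ell|$, we get $|DV_t(x)|\le R$. Hence $\tilde H(\cdot,DV)=H(\cdot,DV)$.
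\end{proof}

\subsection{Counting pivotal players}

The field $\psi^{i,j}$ measures the influence of the noise $W^j$ on the shadow of player $i$. The next estimate is the core of the paper. It requires no regularity of the profiles as functions of the noise.

\begin{prop}\label{prop:infl}
For every belief,
\[
\sum_j\EE\int_0^T\max_i\|\psi^{i,j}_t\|_{C^2}^2\ud t\le C\rr .
\]
In particular, the self-influences $I^i:=\EE\int_0^T\|\psi^{i,i}_t\|^2_{C^2}\ud t$ satisfy $\sum_iI^i\le C\rr$.
\end{prop}

For one fixed $i$ and $x$, It\^o's isometry bounds the sum over $j$. The difficulty is the maximum over $i$, because the $V^i$ solve $N$ different nonlinear equations. We show that all of them can be estimated without bias from a single noisy message that carries little information about $\omega$.

\begin{defn}
An \emph{$(S,B)$-sketch} of finitely many real random variables $(y^a)$ consists of a probability space $(\Theta,\pi)$, a jointly measurable $p(\omega,\theta)\ge0$ with $\int p\ud\pi=1$, and measurable functions $h^a$ on $\Theta$, such that
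\[
y^a=\int h^ap\ud\pi\ \text{ a.s.},\qquad\int|h^a|^2p\ud\pi\le S^2\ \text{ a.s.},\qquad\EE\int p\log p\ud\pi\le B .
\]
An arbitrary family belongs to $\mc K(S,B)$ if, for every $\epsilon>0$, each finite subfamily is within $\epsilon$ in $L^2$ of one that has an $(S,B+\epsilon)$-sketch.
\end{defn}

We call $\theta\sim p(\omega,\cdot)\pi$ the message, $h^a$ the decoders, $S$ the size and $B$ the cost. The next lemma combines the Cram\'er--Rao inequality with the classical relation between entropy and Fisher information along a Brownian filtration (cf.\ \cite{Duncan}). For $y\in L^2$, write $y=\EE y+\sum_j\int_0^TZ^j_t[y]\cdot\ud W^j_t$.

\begin{lem}\label{lem:CR}
If a countable family $(y^a)$ belongs to $\mc K(S,B)$, then $\sum_j\EE\int_0^T\sup_a|Z^j_t[y^a]|^2\ud t\le2S^2B$.
\end{lem}

\begin{proof}
By monotone convergence and the $L^2$-continuity of $Z[\cdot]$, it suffices to treat a finite family with an $(S,B)$-sketch. Approximate each $h^a$ pointwise by simple functions of smaller modulus. Replace $p$ by its $\pi$-conditional expectation given these functions. This increases neither size nor cost, and the resulting variables converge boundedly to $y^a$. So we may assume that $\Theta$ is finite and $p$ is bounded.

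Let $p_t=\EE_tp$ and $q^j=Z^j[p]$. Apply It\^o's formula to $(p_t+\epsilon)\log(p_t+\epsilon)$ and let $\epsilon\downarrow0$. With the convention $0/0=0$, this gives
\[
\frac12\sum_j\EE\int_0^T\!\!\int\frac{|q^j_t|^2}{p_t}\ud\pi\ud t=\EE\int p\log p\ud\pi-\int p_0\log p_0\ud\pi\le B .
\]
Now $Z^j_t[y^a]=\int h^aq^j_t\ud\pi$ and $\int|h^a|^2p_t\ud\pi\le S^2$. The Cauchy--Schwarz inequality gives $|Z^j_t[y^a]|^2\le S^2\int|q^j_t|^2/p_t\ud\pi$. The right side does not depend on $a$, and the claim follows.
\end{proof}

Sketches survive every operation in \eqref{eq:picard}. For nonlinear functions we combine Fourier sampling \cite{Barron} with the Poisson product estimator \cite{BPRF}. Iterating this construction is close in spirit to branching representations of semilinear equations \cite{HOTTW}.

\begin{lem}\label{lem:calc}
\begin{enumerate}[(i)]
\item $\mc K(S,B)$ is stable under termwise $L^2$ limits, under $\EE_t$ for a fixed $t$, and under passing to the closed absolutely convex hull. Multiplying a family by $c$ multiplies its size by $|c|$. When two families are added termwise, sizes and costs add.
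\item Let $(y^a_s)_a\in\mc K(S,B_s)$ for each $s$, with $y^a_s$ jointly measurable in $(s,\omega)$ and $B_s$ bounded and measurable. If $\nu$ is a positive measure of mass at most one, then $(\int y^a_s\,\nu(\mathrm ds))_a\in\mc K(S,\int B_s\,\nu(\mathrm ds))$.
\item Let $\mathfrak F$ be a bounded subset of $C^{q+3}(\RR^q)$ whose elements are supported in a fixed ball. If $(y^a)\in\mc K(S,B)$, then the family of all $\Phi(y^{a_1},\dots,y^{a_q})$ with $\Phi\in\mathfrak F$ belongs to $\mc K(S',C'(1+S^2)B)$. The constants $S'$ and $C'$ depend only on $q$, the ball and the bound on $\mathfrak F$. In particular, $S'$ does not depend on $S$.
\end{enumerate}
\end{lem}

\begin{proof}
Stability under limits is built into the definition. For the rest it suffices to treat finite families with exact sketches.

(i) For $\EE_t$, replace $p$ by $\EE_tp$ and use Jensen's inequality. For linear combinations, combine the decoders and use Minkowski's inequality. For sums, send both messages, independently given $\omega$.

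(ii) Put the missing mass of $\nu$ on the zero family, which has cost zero. If $\nu$ has finite support, draw $s\sim\nu$ and send $s$ together with the message of the $s$th sketch. The reference measure is $\nu(\mathrm ds)\pi_s(\mathrm d\theta)$, so the relative entropies are averaged. For general $\nu$, use empirical measures of independent samples. By the law of large numbers they approximate both $\int y^a_s\,\nu(\mathrm ds)$ in $L^2$ and $\int B_s\,\nu(\mathrm ds)$.

(iii) Let $\varrho$ be the probability density on $\RR^q$ proportional to $(1+|\zeta|)^{-q-3}$. Each $\Phi\in\mathfrak F$ can be written as $\Phi(y)=\int\hat\Phi(\zeta)e^{\mathrm i\zeta\cdot y}\ud\zeta$, with $|\hat\Phi|\le C''\varrho$. The new message consists of
\begin{itemize}
\item a frequency $\zeta\sim\varrho$;
\item a Poisson variable $n$ with mean $\lambda=1+qS^2|\zeta|^2$;
\item $n$ copies $\theta_1,\dots,\theta_n$ of the old message, independent given $\omega$.
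\end{itemize}
The reference measure is defined in the same way, with $\theta_l\sim\pi$. The cost is then at most $B\int\lambda\varrho\ud\zeta\le C'(1+S^2)B$. With $h=(h^{a_1},\dots,h^{a_q})$ and $y=(y^{a_1},\dots,y^{a_q})$, use the decoder
\[
\mathrm{Re}\Big\{\frac{\hat\Phi(\zeta)}{\varrho(\zeta)}\prod_{l=1}^n\Big(1+\frac{\mathrm i\,\zeta\cdot h(\theta_l)}\lambda\Big)\Big\}.
\]
Given $\omega$ and $\zeta$, the product has mean $e^{\mathrm i\zeta\cdot y}$. Its squared modulus has mean $\exp\big(\lambda^{-1}\int(\zeta\cdot h)^2p\ud\pi\big)\le e$. So the decoder has mean $\Phi(y)$ and size at most $S'=C''\sqrt e$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:infl}]
All families below are indexed by $i\in\mc I$, $x\in\RR^d$, and a multi-index $k$.

\emph{Step 1: the data.} Fix a profile and a time $s$. By (A3), each component of $D^k_xz^i(x,\bm X^{-i}_s)$ with $|k|\le4$ equals $\sum_jw_{ij}\langle v_j,\varphi^j(X^j_s)\rangle$, for deterministic vectors with $|v_j|\le C$. A finite subfamily involves finitely many vectors, so after a projection we may take $\mc H$ to be finite-dimensional. Let $(b_j)$ be admissible in \eqref{eq:r}. Send the conditionally independent Gaussian vectors
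\[
\theta^j\sim\mc N\big(\sqrt{b_j}\,\varphi^j(X^j_s),\,I\big),\qquad j\in\mc I,
\]
and take the standard Gaussian measure as $\pi$. The cost is at most $\frac12\sum_jb_j$. The decoder $\sum_jw_{ij}b_j^{-1/2}\langle v_j,\theta^j\rangle$ has the required mean, which is bounded. Its variance is at most $C\sum_jw_{ij}^2/b_j\le C$. Hence this family lies in $\mc K(C,\rr/2)$.

By the chain rule, $D^k_xf^i(x,\bm X^{-i}_s)$ is a smooth function of a fixed number of these bounded variables, with bounds uniform in $(i,x)$. The same holds for $g^i$ at $s=T$. We multiply these functions by a cutoff equal to one on the range of the variables, apply Lemma~\ref{lem:calc}(iii), and average over the belief by (ii). This gives constants $S_0,A_0$ such that
\[
\big(D^k\bar f^i_s(x)\big)_{|k|\le4}\in\mc K(S_0,A_0\rr)\ \text{ for each }s,\qquad\big(D^k\bar g^i(x)\big)_{|k|\le4}\in\mc K(S_0,A_0\rr).
\]

\emph{Step 2: the iterates.} We claim that, for suitable constants $S$ and $\lambda$,
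\begin{equation}\label{eq:claim}
\big(D^kV^{i,(n)}_t(x)\big)_{|k|\le4}\in\mc K(S,B_t)\quad\text{for all }n,t,\qquad B_t:=4A_0\rr\,e^{\lambda(T-t)} .
\end{equation}
This is clear for $n=0$. Assume it for $n$, and put $Q^i_s=\tilde H^i(\cdot,DV^{i,(n)}_s)$. For $|k|\le3$, the variable $D^kQ^i_s(x)$ is a smooth function of the derivatives of $V^{i,(n)}_s$ at $x$ of order at most four. These lie in a fixed ball, by the proof of Lemma~\ref{lem:shadow}. So (iii) gives
\begin{equation}\label{eq:Q}
\big(D^kQ^i_s(x)\big)_{|k|\le3}\in\mc K\big(S_1,C(1+S^2)B_s\big),
\end{equation}
with $S_1$ independent of $S$ and $\lambda$.

For $|k|\le4$, we may move one derivative onto the heat kernel. Thus $(s-t)^{1/2}D^kP_{s-t}Q^i_s(x)$ is an integral of members of the family \eqref{eq:Q} against a signed measure of bounded total variation. Apply (i), and then (ii) with $\nu(\mathrm ds)=(s-t)^{-1/2}\ud s/(2\sqrt T)$ on $(t,T)$. By \eqref{eq:heat},
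\[
\Big(D^k\int_t^TP_{s-t}Q^i_s(x)\ud s\Big)_{|k|\le4}\in\mc K\big(S_2,\ C(1+S^2)\lambda^{-1/2}B_t\big),
\]
with $S_2$ and $C$ independent of $S$ and $\lambda$. In the same way, the two data terms in \eqref{eq:picard} together have size $(1+T)S_0$ and cost $2A_0\rr\le B_t/2$.

Choose first $S=S_2+(1+T)S_0$, and then $\lambda$ with $C(1+S^2)\lambda^{-1/2}\le1/2$. Adding the terms and applying $\EE_t$ proves \eqref{eq:claim} for $n+1$. Letting $n\to\infty$, we see that \eqref{eq:claim} and \eqref{eq:Q} hold for $V^i$ itself.

\emph{Step 3: conclusion.} Let $M^i$ be the field in \eqref{eq:M}. By Steps 1 and 2 and Lemma~\ref{lem:calc}(i)--(ii), the family $(D^kM^i(x))_{|k|\le2}$ lies in $\mc K(C,C\rr)$. Its integrands are the processes $D^k\psi^{i,j}(x)$. Apply Lemma~\ref{lem:CR} with $x\in\mathbb Q^d$, and use continuity in $x$.
\end{proof}

\subsection{From local to global}

Fix a belief and a player $i$. We drop the index $i$ and write $\psi=\psi^{i,i}$ and $I=I^i$. The shadow's optimal feedback $v_t(x)=\hat a(x,DV_t(x))$ is bounded and Lipschitz. Let $\hat\beta_t=v_t(\hat\xi_t)$ be the control obtained when the real player uses it, so that $\ud\hat\xi_t=v_t(\hat\xi_t)\ud t+\ud W^i_t$ and $\hat\xi_0=x^i_0$.

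\begin{prop}\label{prop:land}
For every $\beta\in\mbA$,
\begin{gather}
c\|\beta-\hat\beta\|^2-CI\le L(\beta)-\inf L\le C\|\beta-\hat\beta\|^2+CI,\label{eq:growth}\\
\|\beta-\hat\beta\|^2\le C\big(\|\nabla L(\beta)\|^2+I\big).\label{eq:EB}
\end{gather}
\end{prop}

\begin{proof}
Let $\xi$ be the state under $\beta$. Put $p_t=DV_t(\xi_t)$ and $r_t=\beta_t-v_t(\xi_t)$. Since $\beta-\hat\beta=r+v(\xi)-v(\hat\xi)$, Gronwall's lemma gives
\begin{equation}\label{eq:res}
c\|r\|\le\|\beta-\hat\beta\|\le C\|r\| .
\end{equation}
By the It\^o--Wentzell formula,
\begin{equation}\label{eq:IW}
\ud V_t(\xi_t)=\big[\Gamma(\xi_t,\beta_t,p_t)-\ell(\xi_t,\beta_t)-\bar f_t(\xi_t)+\dv\psi_t(\xi_t)\big]\ud t+p_t\cdot\ud W^i_t+\sum_j\psi^{i,j}_t(\xi_t)\cdot\ud W^j_t .
\end{equation}
The stochastic integrals are martingales, by Proposition~\ref{prop:infl}. Therefore
\begin{equation}\label{eq:verif}
L(\beta)=V_0(\xi_0)+\EE\int_0^T\big[\Gamma(\xi_t,\beta_t,p_t)+\dv\psi_t(\xi_t)\big]\ud t .
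\end{equation}
Subtract the same identity for $\hat\beta$, for which $\Gamma=0$. The two divergence terms differ by at most
\[
C\,\EE\int_0^T\|\psi_t\|_{C^2}|\xi_t-\hat\xi_t|\ud t\le C\sqrt I\,\|\beta-\hat\beta\| .
\]
By \eqref{eq:gap}, \eqref{eq:res} and Young's inequality, \eqref{eq:growth} holds with $L(\hat\beta)$ in place of $\inf L$. Its lower bound shows that $0\le L(\hat\beta)-\inf L\le CI$, and \eqref{eq:growth} follows.

For \eqref{eq:EB} we compare the adjoint process $Y$ in \eqref{eq:grad} with $p$, as in the uniqueness proof for the four step scheme \cite{MPY}. By the It\^o--Wentzell formula for $DV$, the drift of $p$ is
\[
D^2V_t(\xi_t)\,r_t-D_x\ell(\xi_t,v_t(\xi_t))-D\bar f_t(\xi_t)+D\dv\psi_t(\xi_t).
\]
Since $p_T=Y_T$, and $D_x\ell$ is Lipschitz, it follows that
\begin{equation}\label{eq:Yp}
|Y_t-p_t|\le C\,\EE_t\int_t^T\big(|r_s|+\|\psi_s\|_{C^2}\big)\ud s .
\end{equation}
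Also $\nabla L(\beta)_t=D_a\ell(\xi_t,\beta_t)-D_a\ell(\xi_t,v_t(\xi_t))+Y_t-p_t$. Uniform convexity in $a$ then gives
\begin{equation}\label{eq:rY}
|r_t|\le\Lambda\big(|\nabla L(\beta)_t|+|Y_t-p_t|\big).
\end{equation}
Combining the two estimates,
\[
\EE|Y_t-p_t|^2\le C\big(\|\nabla L(\beta)\|^2+I\big)+C\int_t^T\EE|Y_s-p_s|^2\ud s .
\]
Gronwall's lemma, \eqref{eq:rY} and \eqref{eq:res} yield \eqref{eq:EB}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the belief concentrated at $\ba$, and let $\beta=\alpha^i$, so that $\xi=X^i$. By \eqref{eq:descent} and \eqref{eq:growth}--\eqref{eq:res}, each of $\mc G^i$, $\mc E^i$ and $\|r\|^2$ is at most $C$ times any other, plus $CI^i$. With Proposition~\ref{prop:infl} and \eqref{eq:descent}, this proves the first assertion.

Now let $\alpha^i$ be bounded. It remains to compare $\mc C^i$ with $\|r\|^2$. Take $R$ larger than the bounds of $\alpha^i$ and $v$, and let $H_R(x,p)=\min_{|a|\le R}\{\ell(x,a)+a\cdot p\}$. The function
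\[
\Gamma_t(p)=\ell(X^i_t,\alpha^i_t)+\alpha^i_t\cdot p-H_R(X^i_t,p)
\]
is nonnegative and has a $\Lambda$-Lipschitz gradient. Hence $|D\Gamma_t|^2\le2\Lambda\Gamma_t$, and
\begin{equation}\label{eq:double}
\Gamma_t(p)\le2\Gamma_t(p')+\Lambda|p-p'|^2\qquad\text{for all }p,p'.
\end{equation}
Solve the Lipschitz BSDE
\[
\ud U_t=\big[\Gamma_t(Z^i_t)-\ell(X^i_t,\alpha^i_t)-f^i(\bm X_t)\big]\ud t+\sum_jZ^j_t\cdot\ud W^j_t,\qquad U_T=g^i(\bm X_T).
\]
By Girsanov's theorem, $U_t$ is the least conditional cost under $\PP^\beta$ over all $|\beta|\le R$ (see \cite{EPQ}). In particular $|U|\le C$, since costs are bounded below and $\beta=0$ is allowed. Moreover, $\EE\int_0^T\Gamma_t(Z^i_t)\ud t=J^i(\alpha^i;\ba^{-i})-U_0$ increases to $\mc C^i$ as $R\to\infty$. On the other hand, $\EE\int_0^T\Gamma_t(p_t)\ud t$ is comparable to $\|r\|^2$, by \eqref{eq:gap}.

Put $\Delta_t=V_t(X^i_t)-U_t$, $q_t=p_t-Z^i_t$ and $\underline\Gamma_t=\min\{\Gamma_t(p_t),\Gamma_t(Z^i_t)\}$. Then $|\Delta|\le C$ and $\Delta_T=0$. By \eqref{eq:IW} and \eqref{eq:double}, the drift of $\Delta$ is at most $\underline\Gamma_t+\Lambda|q_t|^2+C\|\psi_t\|_{C^2}$ in modulus. Its integrand against $W^i$ is $q_t+\psi_t(X^i_t)$.

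Let $\phi(x)=\cosh(8\Lambda x)-1$. Then $8\Lambda|\phi'|\le\phi''$, and $|\phi'|^2\le C\phi$ on the range of $\Delta$. We also have $\frac12|q+\psi|^2\ge\frac14|q|^2-\frac12|\psi|^2$. So the drift of $\phi(\Delta_t)$ is at least
\[
\tfrac18\phi''(\Delta_t)|q_t|^2-C\big(\underline\Gamma_t+\|\psi_t\|^2_{C^2}\big)-C\phi(\Delta_t).
\]
Apply It\^o's formula to $e^{Ct}\phi(\Delta_t)$, and use $\phi(\Delta_T)=0\le\phi(\Delta_0)$. This gives $\|q\|^2\le C(\EE\int_0^T\underline\Gamma_t\ud t+I^i)$. By \eqref{eq:double}, each of $\EE\int_0^T\Gamma_t(p_t)\ud t$ and $\EE\int_0^T\Gamma_t(Z^i_t)\ud t$ is therefore at most $C$ times the other, plus $CI^i$. The constants do not depend on $R$, and we let $R\to\infty$.
\end{proof}

\subsection{Proof of convergence}

We now prove Theorem~\ref{thm:cvg}. For any belief, let $\mc L(\bb)=\sum_iL^i(\beta^i)$ and $\uL=\inf\mc L$. Summing Proposition~\ref{prop:land} over the players and using Proposition~\ref{prop:infl}, we find a constant $C_1$ such that, for all $\bb,\bb'$,
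\begin{align}
\mc L(\bb)-\uL&\le C_1\big(\|\nabla\mc L(\bb)\|^2+\rr\big),\label{eq:PL}\\
\|\bb-\bb'\|^2&\le C_1\big(\mc L(\bb)-\uL+\mc L(\bb')-\uL+\rr\big).\label{eq:two}
\end{align}
For $h=f,g$ we have $|D_{x^i}h^i(\bm x)-D_{x^i}h^i(\bm y)|\le C|x^i-y^i|+C\sum_j|w_{ij}||x^j-y^j|$. The row and column sums of $(|w_{ij}|)$ are at most one, so its operator norm is at most one. Thus $(D_{x^i}h^i)_i$ is $C$-Lipschitz on $\RR^{dN}$. By \eqref{eq:grad}, the map $\bm\nabla(\ba):=(\nabla_{\alpha^i}J^i(\alpha^i;\ba^{-i}))_i$ is $C$-Lipschitz on $\mbA^N$. In particular,
\begin{equation}\label{eq:lip}
\|\bm\nabla(\ba)\|\le C\|\ba-\ba^*\| .
\end{equation}

\emph{Step 1: monotonicity.} Apply \eqref{eq:PL} and \eqref{eq:two} to $\mc L=\mc J(\cdot\,;\ba^*)$, whose gradient vanishes at $\ba^*$. For every profile $\ba$, this gives
\[
\mc J(\ba;\ba^*)-\mc J(\ba^*;\ba^*)\ge\|\ba-\ba^*\|^2/C_1-C\rr .
\]
By \eqref{eq:mono}, replacing the second argument by $\ba$ in both terms lowers the left side by at most $C\kappa\|\ba-\ba^*\|^2$. Put $c_1=1/(4C_1)$. For $\kappa_*$ small enough, we obtain
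\begin{equation}\label{eq:step1}
\mc J(\ba;\ba)-\mc J(\ba^*;\ba)\ge2c_1\|\ba-\ba^*\|^2-C\rr .
\end{equation}

\emph{Step 2: training.} Let $e_{n+1}=\mc L_n(\ba^{n+1})-\uL_n$ and $\rho=\min\{\mu/C_1,1/2\}$. By \eqref{eq:PL}, either condition in \eqref{eq:train} implies
\begin{equation}\label{eq:step2}
e_{n+1}\le(1-\rho)\big(\mc L_n(\ba^n)-\uL_n\big)+\rho\varepsilon,\qquad\varepsilon:=C_2(\rr+N\eta),
\end{equation}
for a constant $C_2\ge1$.

\emph{Step 3: the change of belief.} Let $n\ge1$, $Q_n=\mc J(\cdot\,;\ba^n)$ and $d_n=\|\ba^n-\ba^*\|$. Note that $\nabla Q_n(\ba^n)=\bm\nabla(\ba^n)$. We use the Lipschitz continuity of $\nabla Q_n$ together with \eqref{eq:lip}, and then \eqref{eq:two} for $\mc L_{n-1}$. For every $\bb$,
\begin{align*}
Q_n(\bb)&\ge Q_n(\ba^n)-c_1d_n^2-C\|\bb-\ba^n\|^2\\
&\ge Q_n(\ba^n)-R_n-C_3\big(\mc L_{n-1}(\bb)-\uL_{n-1}\big),\qquad R_n:=c_1d_n^2+C_3(e_n+\rr).
\end{align*}
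Set $\gamma_*=\rho/(1+2C_3)$, and suppose that $\gamma_n\le\gamma_*$. Then $\gamma_nC_3\le1-\gamma_n$. Inserting the last bound in \eqref{eq:belief} and minimizing over $\bb$ gives
\begin{equation}\label{eq:step3}
\uL_n\ge(1-\gamma_n)\uL_{n-1}+\gamma_n\big(Q_n(\ba^n)-R_n\big).
\end{equation}

\emph{Step 4: a Lyapunov function.} Let $\tilde e_n=(e_n-\varepsilon)^+$ and $\Phi_n=\mc L_n(\ba^*)-\uL_n\ge0$. By \eqref{eq:step3}, $\mc L_n(\ba^n)-\uL_n\le e_n+\gamma_nR_n$. Hence \eqref{eq:step2} gives
\[
\tilde e_{n+1}\le(1-\rho)\tilde e_n+\gamma_nR_n .
\]
From \eqref{eq:step3} and \eqref{eq:step1},
\[
\Phi_n\le(1-\gamma_n)\Phi_{n-1}+\gamma_n\big(R_n-2c_1d_n^2+C\rr\big).
\]
When we add these inequalities, the terms in $d_n^2$ cancel. We have $e_n\le\tilde e_n+\varepsilon$ and $1-\rho+2C_3\gamma_n\le1-\gamma_n$. So $\Psi_n=\Phi_n+\tilde e_{n+1}$ satisfies
\begin{equation}\label{eq:lyap}
\Psi_n\le(1-\gamma_n)\Psi_{n-1}+C\gamma_n\varepsilon,\qquad n>n_0 .
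\end{equation}

Whatever the weights, $\Psi_n\le CN$ for all $n$. Indeed, $\Phi_n\le CN$ because $\ba^*$ is bounded and costs are bounded below. Next, $|\mc L_n-\mc L_{n-1}|\le CN$ because $f$ and $g$ are bounded. So \eqref{eq:step2} gives $\tilde e_1\le CN$ and $\tilde e_{n+1}\le(1-\rho)(\tilde e_n+CN)$.

Iterating \eqref{eq:lyap} now yields $\Psi_n\le CN\prod_{k=n_0+1}^n(1-\gamma_k)+C\varepsilon$. By \eqref{eq:two} for $\mc L_n$, we have $d_{n+1}^2\le C(\Psi_n+\varepsilon)$. This bounds the first term of \eqref{eq:rate}. The bounds on $\sum_i\mc E^i$ and $\sum_i\mc C^i$ follow from \eqref{eq:lip} and Theorem~\ref{thm:main}.

Finally, let $\ba$ be a closed-loop equilibrium. Theorem~\ref{thm:main} gives $\sum_i\mc E^i(\ba)\le C\rr$. This sum dominates the left side of \eqref{eq:step1}, so $\|\ba-\ba^*\|^2\le C\rr$. The proof is complete. \qed

\subsection{Identifying the limit}

To prove Theorem~\ref{thm:exact}, we consider the game started at any $(t,\bm x)$. All constants are uniform in $t$. The first step shows that a \emph{uniformly} small self-influence leaves no error at all.

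\begin{lem}\label{lem:exact}
There is $\epsilon_*>0$ with the following property. Fix a belief and a player, and let $L(y,\beta)$ be her cost when she starts from $y$ at time $t$. Suppose that $\|\psi^{i,i}_s\|_{C^3}\le\epsilon_*$ almost everywhere. If $\alpha$ is a stationary point of $L(x,\cdot)$, with adjoint process $Y$, then for all $y$ and $\beta$,
\[
L(y,\beta)-L(x,\alpha)-Y_t\cdot(y-x)\ge c\|\beta-\alpha\|^2-C|y-x|^2 .
\]
\end{lem}

\begin{proof}
Let $\xi^*,r^*$ and $\xi,r$ be the states and residuals of $(x,\alpha)$ and $(y,\beta)$. The stationary control $\alpha$ is bounded. So \eqref{eq:Yp}, \eqref{eq:rY} and Gronwall's lemma, applied to essential suprema, give $|r^*|\le C\epsilon_*$.

The left side of the claim is the first-order Taylor remainder of $L$ at $(x,\alpha)$. The state is affine in $(y,\beta)$. By \eqref{eq:verif}, this remainder is therefore the remainder of $V_t$ plus the expected integrals of the remainders of $\dv\psi_s$ and of
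\[
\Xi_s(\xi,a):=\Gamma(\xi,a,DV_s(\xi)).
\]
The first two are at least $-C|y-x|^2$ and $-C\epsilon_*|\xi_s-\xi^*_s|^2$, respectively.

The Hessian of $\Xi_s$ is uniformly Lipschitz in $a$. Move the base point from $(\xi^*_s,\alpha_s)$ to $(\xi^*_s,\alpha_s-r^*_s)$, keeping the same increment. This changes the remainder by at most $C\epsilon_*(|\xi_s-\xi^*_s|^2+|\beta_s-\alpha_s|^2)$. At the new base point, $\Xi_s$ attains its minimum value zero. The remainder there is thus
\[
\Xi_s(\xi_s,\beta_s-r^*_s)\ge|r_s-r^*_s|^2/(2\Lambda).
\]
As in \eqref{eq:res}, $\|\beta-\alpha\|\le C(\|r-r^*\|+|y-x|)$. The claim follows for small $\epsilon_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We prove optimality together with a Lipschitz bound, independent of $N$, on the function $u$ associated with \eqref{eq:FBSDE}. Bounds of this kind on $u$ were obtained in \cite{CJR}. Suppose for the moment that $u(s,\cdot)$ is $\Lambda'$-Lipschitz for all $s\in[t,T]$.

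\emph{Step 1: small self-influence.} Take the belief concentrated at the local equilibrium $\ba^{\bm x}$ started from $(t,\bm x)$. Its state solves an equation with additive noise and a $C(1+\Lambda')$-Lipschitz drift. So the state is a $C(\Lambda')$-Lipschitz function of $\omega$ for the uniform norm. Since $\sum_j|w_{ij}||y^j|\le\sqrt\delta\,|\bm y|$, the fields $\bar f^i_s$ and $\bar g^i$ are $C(\Lambda')\sqrt\delta$-Lipschitz functions of $\omega$ with values in $C^5$.

The operator $\EE_s$ preserves Lipschitz constants in $\omega$. By \eqref{eq:picard} and \eqref{eq:heat}, $V^i_s$ has the same Lipschitz property, with a larger $C(\Lambda')$. So does $M^i$, with values in $C^3$.

A $\lambda$-Lipschitz functional of $\omega$ changes by at most $\lambda\int|\dot h|$ under a Cameron--Martin shift $h$. Its Malliavin derivative is therefore bounded by $\lambda$. By the Clark--Ocone formula \cite{Nualart}, so is its martingale integrand. Hence $\|\psi^{i,i}\|_{C^3}\le C(\Lambda')\sqrt\delta$. Lemma~\ref{lem:exact} thus applies to every player, provided $\delta\le\delta(\Lambda'):=(\epsilon_*/C(\Lambda'))^2$. Taking $y=x$ in the lemma shows that $\ba^{\bm x}$ is a Nash equilibrium.

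\emph{Step 2: an improved Lipschitz bound.} Apply the lemma to player $i$ in the environment $\ba^{\bm x}$, with the competitor $(y^i,\alpha^{i,\bm y})$. Do the same with $\bm x$ and $\bm y$ exchanged, and add all $2N$ inequalities. The costs $\ell^i$ cancel, and \eqref{eq:mono} bounds the remaining costs. With $A=\|\ba^{\bm x}-\ba^{\bm y}\|$, we get
\[
2cA^2\le\big(u(t,\bm x)-u(t,\bm y)\big)\cdot(\bm x-\bm y)+C|\bm x-\bm y|^2+C\kappa\big(A^2+|\bm x-\bm y|^2\big).
\]
By \eqref{eq:grad} and the Lipschitz bound preceding \eqref{eq:lip}, $|u(t,\bm x)-u(t,\bm y)|\le C(A+|\bm x-\bm y|)$. For small $\kappa_*$ it follows that $A\le C|\bm x-\bm y|$. So $u(t,\cdot)$ is $\Lambda_*$-Lipschitz, for a constant $\Lambda_*$ \emph{that does not depend on $\Lambda'$}. We enlarge $\Lambda_*$ so that it also bounds the Lipschitz constant of $u(T,\cdot)$.

\emph{Step 3: continuation.} Put $\Lambda'=2\Lambda_*+1$ and $\delta_*=\delta(\Lambda')$. The standard short-time stability estimate for \eqref{eq:FBSDE} provides $\tau>0$ with the following property: if $u(t_1,\cdot)$ is $\Lambda_*$-Lipschitz, then $u(s,\cdot)$ is $\Lambda'$-Lipschitz for $s\in[t_1-\tau,t_1]$. Start with $t_1=T$. Steps 1 and 2 improve the bound on this interval back to $\Lambda_*$, and finitely many repetitions reach time zero. Step 1 then shows that $\ba^*$ is a Nash equilibrium. Any other would be a local equilibrium, and hence equal to $\ba^*$.
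\end{proof}

\section{Examples}\label{sec:ex}

In the first two examples $d=1$, $\ell^i=a^2/2$, $f^i=0$ and $x^i_0=0$.

\medskip
\noindent{\bf Example 1 (a false local equilibrium).} This is a periodic variant of a pursuit example attributed to Buckdahn in \cite{PZ}. Let $N=2$ and $g^1=-g^2=A\cos(x^1-x^2)$. The profile
\[
\alpha^1_t=\alpha^2_t=Ae^{-(T-t)}\sin(W^1_t-W^2_t)
\]
gives $X^1-X^2=W^1-W^2$. By \eqref{eq:grad}, it is the local equilibrium. Adding the constant $\pi/T$ to $\alpha^1$ changes $J^1$ by $\pi^2/(2T)-2Ae^{-T}$, which is negative for large $A$. So some error term is needed in Theorem~\ref{thm:main}.

\medskip
\noindent{\bf Example 2 (the order $\rr$ is sharp).} Let the network be a disjoint union of complete graphs on $D+1$ vertices, with weights $1/D$. Then $\rr\le N/D$. Summing the constraints in \eqref{eq:r} over $i$ and using the Cauchy--Schwarz inequality shows that $\rr=N/D$.

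\begin{prop}
There are a horizon $T$ and data satisfying Assumption~\ref{ass:main}, the same for all players and independent of $N$ and $D$, such that for all large $D$ some profile satisfies
\[
\max_i\mc G^i\le Ce^{-cD},\qquad\max_i\mc E^i\ge c,\qquad\sum_i\mc E^i\ge c\,\rr .
\]
\end{prop}

\begin{proof}
The idea is that each group coordinates on the outcome that is worse for one designated member. Write $T=t_1+\tau$. On $[t_1,T]$, the value function for the terminal cost $\mp\cos x$ is $V_\pm(t,\cdot)=-\log P_{T-t}e^{\pm\cos}$. Under the optimal feedback started at $(t_1,x)$,
\[
\pm\EE\cos X_T=\frac{P_\tau(\pm\cos\cdot\,e^{\pm\cos})(x)}{P_\tau e^{\pm\cos}(x)} .
\]
As $\tau\to\infty$, this tends to a positive constant, uniformly in $x$. Fix $\tau$ and $z_0>0$ such that it is at least $2z_0$. Take $K^{ij}(x,y)=\cos y$ and $G^i(x,z)=-\chi(z)\cos x$. Here $\chi$ is smooth, $|\chi|\le1$, and $\chi(z)=\operatorname{sign}z$ for $|z|\ge z_0$.

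It suffices to describe one group, with designated player $1$. The function $\omega_0=(V_+-V_-)(t_1,\cdot)$ is periodic, analytic and not identically zero, and it does not depend on $t_1$. Let $\bar V=\max(V_+,V_-)(t_1,\cdot)$ and $U(t,\cdot)=-\log P_{t_1-t}e^{-\bar V}$. Player $1$ uses the feedback $-\partial_xU$ until time $t_1$. Put $\sigma=\operatorname{sign}\omega_0(X^1_{t_1})$, which is nonzero almost surely. After $t_1$ she uses $-\partial_xV_\sigma$.

Consider the idealized terminal cost $-\sigma\cos x$. Let every other player $j$ use the corresponding shadow feedback, which equals $-\partial_xV_\sigma$ after $t_1$. Her shadow value depends only on $W^1$, so $\psi^{j,j}=0$. By \eqref{eq:verif}, her control minimizes the idealized cost.

The control of player $1$ is a bounded martingale on $[0,t_1)$ and on $[t_1,T]$. It has no jump at $t_1$, because $\bar V'(X^1_{t_1})=\partial_xV_\sigma(t_1,X^1_{t_1})$ almost surely. Its terminal value is $-\sigma\sin X^1_T$. By \eqref{eq:grad}, her idealized gradient vanishes too.

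Given $\mc F_{t_1}$, the variables $\sigma\cos X^j_T$ are independent, with means at least $2z_0$. By Hoeffding's inequality, $\PP(\chi(z^i(\bm X_T))\ne\sigma)\le e^{-cD}$. This event is not affected by an open-loop deviation of player $i$. So $\mc G^i\le Ce^{-cD}$, and the true and idealized costs differ by at most $2e^{-cD}$.

Now let player $1$ add $\pm\pi/t_1$ to her control on $[0,t_1]$, choosing the sign that makes the cross term in the control cost nonpositive. Afterwards let her use $-\partial_xV_\sigma$. Since $V_\sigma(t_1,x\pm\pi)=V_{-\sigma}(t_1,x)$, her idealized cost falls by at least
\[
\EE|\omega_0(X^1_{t_1})|-\frac{\pi^2}{2t_1}\ \ge\ e^{-2}\,\EE|\omega_0(W^1_{t_1})|-\frac{\pi^2}{2t_1}.
\]
The inequality holds because the law of $X^1_{t_1}$ has density proportional to $e^{-\bar V}$ with respect to that of $W^1_{t_1}$, and $|\bar V|\le1$. The right side has a positive limit as $t_1\to\infty$, and we fix $t_1$ so that it is positive. Then $\mc E^1\ge c$ for large $D$. There are $N/(D+1)$ groups, and the claim follows.
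\end{proof}

\noindent{\bf Example 3 (nonconvex monotone games).} Let $f^i$ and $g^i$ have the form
\[
U^i(x^i)+\sum_{j\ne i}w_{ij}K(x^i-x^j).
\]
The $U^i$ are arbitrary functions with uniformly bounded derivatives of each order. The kernel $K$ is even and positive definite, and is either a Schwartz function or smooth and periodic. Suppose that the row and column sums of $(|w_{ij}|)$ are at most one, and that $w+w^\top\ge-2\epsilon I$.

Write $K(x-y)=\langle\Phi(x),\Phi(y)\rangle$ in a Hilbert space, and put $v_i=\Phi(x^i)-\Phi(y^i)$. The left side of \eqref{eq:mono} equals
\[
\sum_{i,j}w_{ij}\langle v_i,v_j\rangle\ge-\epsilon\sum_i|v_i|^2\ge-C\epsilon|\bm x-\bm y|^2 .
\]
The antisymmetric part of $w$ plays no role, so these need not be potential games. On the complete graph, $\epsilon=\delta=1/(N-1)$. For any fixed horizon and cost amplitudes, all three theorems then apply once $N$ is large, with $\rr/N\le1/(N-1)$.

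\section{Conclusion, discussion and extension}\label{sec:end}

In the games considered here, a player can be trapped by local training only if her own noise influences her own environment. The total amount of such influence is at most $C\rr$, whatever the strategies are. This gives a gradient test for approximate equilibrium and, in monotone games, convergence of fictitious play without convexity in the states.

\subsection{A stopping test without a benchmark}
Given trained networks, draw a uniform time $t$ and simulate up to $t$. Then simulate two independent continuations. Along each, evaluate \eqref{eq:grad} without the conditional expectation, and call the results $\zeta^i$ and $\tilde\zeta^i$. Then $\mc G^i=T\,\EE[\zeta^i\cdot\tilde\zeta^i]$. Theorem~\ref{thm:main} turns this estimate into a bound on the average gain from all deviations, including those that no network represents. For bounded networks the bound covers closed-loop deviations as well. The coupling between networks discussed in \cite[Section 5.4]{Hu} is therefore not needed to reach average accuracy $O(\rr/N)$ in the games of Theorem~\ref{thm:cvg}, provided the training is accurate enough.

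\subsection{Potential games}
Monotonicity can be replaced by a potential, at the price of a weaker conclusion. Suppose that the column sums of $(|w_{ij}|)$ are at most one. Suppose also that $D_{x^i}f^i=D_{x^i}\mathsf F$ and $D_{x^i}g^i=D_{x^i}\mathsf G$, with $|\mathsf F|,|\mathsf G|\le CN$. Then $\bm\nabla$ is the gradient of
\[
\EE\Big[\int_0^T\Big(\sum_i\ell^i(X^i_t,\alpha^i_t)+\mathsf F(\bm X_t)\Big)\ud t+\mathsf G(\bm X_T)\Big].
\]
Take $\gamma_n=1$, as in \cite{Hu}, and one gradient step of a small fixed size per stage. This is gradient descent on the potential, so $\sum_{k<n}\|\bm\nabla(\ba^k)\|^2\le CN$. Theorem~\ref{thm:main} gives
\[
\min_{k<n}\frac1N\sum_i\mc E^i(\ba^k)\le C\Big(\frac1n+\frac\rr N\Big).
\]

\subsection{What remains open}
The term $\rr$ is necessary in Theorem~\ref{thm:main}. We do not know whether $\rr/N$ can be removed from \eqref{eq:rate} under the hypotheses of Theorem~\ref{thm:exact}. Our constants can grow quickly with $T$ and with the size of the costs, and we have not tried to optimize them. Sampling, time discretization and network approximation enter only through the tolerance $\eta$, which we have not bounded for any particular architecture. Unbounded interaction costs, common noise and controlled volatility would need further arguments.

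\end{document}
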